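\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sxx}{\Sigma_{xx}}\newcommand{\Syy}{\Sigma_{yy}}\newcommand{\Sxy}{\Sigma_{xy}}
\newcommand{\Solve}{\texttt{Solve}}\newcommand{\Sample}{\texttt{Sample}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\nnz}{nnz}

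\title{Globally Convergent Canonical Correlation Analysis\\
in Input-Sparsity Time plus a Dimension-Free Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider computing the leading pair of regularized canonical correlation analysis (CCA) from $N$ samples in $d$ dimensions. The shift-and-invert method of Wang, Wang, Garber and Srebro takes time $\tO(dN+d(\tk/\Delta)^2)$, where $\tk$ is a condition number and $\Delta=\rho_1-\rho_2$ is the gap between the top two canonical correlations. For $\rho_1=\Omega(1)$ we reduce this to $\tO(\nnz+(\tk/\Delta)^2)$, whether the data are tall, wide or square. For every $\rho_1$, our bound for dense inputs is at most their accelerated bound and those of Allen-Zhu and Li. A second version depends on $\tk$ only logarithmically. For $\rho_1=\Omega(1)$ it takes time $\tO(\nnz+k^\omega+k^2/\sqrt{\bar\Delta}+mk/\bar\Delta^2)$, where $k$ is the effective dimension, $m$ is at most the number of canonical correlations above $\rho_1/2$, and $\bar\Delta=\Delta/(1-\rho_2)$. Both versions converge globally and linearly.
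\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA,~\cite{Hot}) looks for the most correlated pair of linear features in two views of a dataset. Let $X=[x_1,\dots,x_N]\in\R^{d_x\times N}$ and $Y=[y_1,\dots,y_N]\in\R^{d_y\times N}$ be the views, and let $d=d_x+d_y$. Given $\gamma_x,\gamma_y\ge0$, the problem is
\begin{equation}\label{e:cca}
\max_{u,v}\ u^\top\Sxy v\qquad\text{s.t.}\quad u^\top\Sxx u=v^\top\Syy v=1 .
\end{equation}
Here $\Sxy=\frac1NXY^\top$, and $\Sxx=\frac1NXX^\top+\gamma_xI$ and $\Syy=\frac1NYY^\top+\gamma_yI$ are assumed invertible. The canonical correlations $1\ge\rho_1\ge\rho_2\ge\cdots$ are the singular values of $T=\Sxx^{-1/2}\Sxy\Syy^{-1/2}$, padded with zeros. We assume $\Delta=\rho_1-\rho_2>0$, so that the optimum $(u^*,v^*)$ is unique up to sign. For $\eta\in(0,1)$, a feasible pair is \emph{$\eta$-suboptimal} if
\[
\min\{(u^\top\Sxx u^*)^2,\ (v^\top\Syy v^*)^2\}\ge1-\eta
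\qquad\text{and}\qquad u^\top\Sxy v\ge\rho_1(1-2\eta).
\]

Wang, Wang, Garber and Srebro~\cite{WWGS} gave globally convergent stochastic algorithms for this task. Their bounds use the condition number\footnote{We keep the regularizers in the numerator; \cite{WWGS} leaves them out for brevity. Thus $\tk\ge1$.}
\[
\tk=\frac{\max_i\max\{\|x_i\|^2+\gamma_x,\ \|y_i\|^2+\gamma_y\}}{\sigma},
\qquad \sigma=\min\{\sigma_{\min}(\Sxx),\sigma_{\min}(\Syy)\}.
\]
Gao et al.~\cite{Gao} lowered the accuracy dependence of the shift-and-invert (SI) method of~\cite{WWGS} from $\log^2(1/\eta)$ to $\log(1/\eta)$. Allen-Zhu and Li~\cite{AL} reduced CCA to $\tO(\sqrt{\rho_1/\Delta})$ regressions, improving on~\cite{Ge}. In these methods the gap multiplies either the size of the whole input or the cost of processing a whole sample.

Our main result (Theorem~\ref{thm:main}) is an algorithm in which the gap multiplies only spectral quantities:
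\begin{gather*}
k=\max\Big\{1,\ \tfrac1N\tr(\Sxx^{-1}XX^\top)+\tfrac1N\tr(\Syy^{-1}YY^\top)\Big\},
\qquad K=k+\sum_i\frac{\rho_i}{\rho_1},\\
m_0=\#\{i:\rho_i>\rho_1/2\},\qquad m=\min\{m_0,k\}.
\end{gather*}
The number $k$ is the effective dimension. The matrix $T$ is a product of two matrices whose squared Frobenius norms sum to at most $k$, so $\sum_i\rho_i\le k/2$. We have
\begin{equation}\label{e:params}
k\le\min\{d,2N,2\tk\},\qquad K\le\min\{2d,3N,2k/\rho_1\},\qquad m_0\le\min\{2K,k/\rho_1\}.
\end{equation}
Let $z=\nnz(X)+\nnz(Y)+N+d$ be the input size, and let $\bar\Delta=\Delta/(1-\rho_2)\ge\Delta$.

Table~\ref{t:final} shows three gains. First, the factor $d$ disappears from the term $d(\tk/\Delta)^2$ of~\cite{WWGS}. Second, the coefficient of the inverse squared gap can be taken to be $mk$, which is at most $k^2$ and is much smaller when few correlations compete with $\rho_1$. Third, the gap can be measured relative to $1-\rho_2$, which helps for strongly correlated views. The last two gains also apply to tall unregularized data, where $k=d$.

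\begin{table}[t]
\centering
\caption{Time to find an $\eta$-suboptimal pair when $\rho_1=\Omega(1)$, with logarithmic factors omitted. Theorem~\ref{thm:main} covers every $\rho_1$. By AM--GM, the second line of each new entry is an upper bound on the first, up to a constant.}
\label{t:final}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}\hline
Algorithm & Time complexity\\\hline\hline
CCALin~\cite{Ge} & $d(N+\sqrt{N\tk})/\Delta$\\
SI with SVRG~\cite{WWGS,Gao} & $dN+d(\tk/\Delta)^2$\\
SI with accelerated SVRG~\cite{WWGS} & $dN+dN^{3/4}\sqrt{\tk/\Delta}$\\
LazyCCA~\cite{AL} & $d(N+\sqrt{N\tk})/\sqrt\Delta$\\\hline
This work, iterative version & $z+(\tk^2+z^{3/4}\sqrt{\tk})/\sqrt\Delta$\\
 & $z+(\tk/\Delta)^2$\\\hline
This work, direct version & $z+k^\omega+(k^2+z^{3/4}(mk)^{1/4})/\sqrt{\bar\Delta}$\\
 & $z+k^\omega+k^2/\sqrt{\bar\Delta}+mk/\bar\Delta^2$\\\hline
\end{tabular}
\end{table}

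\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|w\|_B^2=w^\top Bw$. Time counts operations in exact real arithmetic. The number $\omega\in(2,3]$ is any exponent for which $n\times n$ matrices can be multiplied in time $O(n^\omega)$. The notation $\tO(\cdot)$ hides polylogarithmic factors in $N,d,\tk,1/\Delta$ and $1/\mu$, where $\mu$ is the initial alignment defined below. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and for matrices they refer to the semidefinite order.

\section{Motivation: Shift-and-invert preconditioning}

Define
\[
A=\begin{bmatrix}0&\Sxy\\\Sxy^\top&0\end{bmatrix},\qquad
B=\begin{bmatrix}\Sxx&0\\0&\Syy\end{bmatrix},\qquad Q_\lambda=\lambda B-A .
\]
The nonzero eigenvalues of $C=B^{-1/2}AB^{-1/2}$ are $\pm\rho_i$. Its top eigenvector is $B^{1/2}w^*$, where $w^*=(u^*,v^*)/\sqrt2$. Shift-and-invert~\cite{GH,Garber,WWGS} finds it by solving a few systems in $Q_\lambda$. Algorithm~\ref{alg:si} is the form we use. The routine $\Solve(\lambda,b)$ must return a vector $w$ with
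\begin{equation}\label{e:solve}
\|w-Q_\lambda^{-1}b\|_B\le\epsilon_0\|Q_\lambda^{-1}b\|_B .
\end{equation}
As in~\cite{WWGS}, we are given a gap estimate $\tilde\Delta\in[\Delta/2,\Delta]$. We are also given $\tk$ within a factor of two, and a starting point $w_0$ with $(w_0^\top Bw^*)^2\ge\mu\|w_0\|_B^2>0$.\footnote{A standard Gaussian $w_0$ allows $\mu=\delta_0^3/(8d\tk)$ with probability $1-\delta_0$. Indeed, $w_0^\top Bw^*$ has variance at least $\sigma$, and $\E\|w_0\|_B^2\le d\sigma\tk$.}

\begin{algorithm}[t]
\caption{Shift-and-invert for CCA.}\label{alg:si}
\begin{algorithmic}
\STATE $j\leftarrow\lceil\log_2(4/\sqrt\mu)\rceil$,\quad $\epsilon_0\leftarrow\tilde\Delta\sqrt\mu/(160j)$,\quad $\lambda\leftarrow2$
\STATE \textbf{// Phase I: locating the shift}
\LOOP
\STATE $w_i\leftarrow\Solve(\lambda,Bw_{i-1})$ for $i=1,\dots,j$
\STATE $\hat\delta\leftarrow\big(\sqrt\mu\,\|w_0\|_B/(2\|w_j\|_B)\big)^{1/j}$
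\STATE Exit the loop if $\hat\delta\le\tilde\Delta/2$; otherwise $\lambda\leftarrow\lambda-\hat\delta/2$
\ENDLOOP
\STATE \textbf{// Phase II: inverse iteration}
\STATE $w\leftarrow w_0$
\FOR{$\lceil\log_{3/2}\sqrt{2/(\mu\eta)}\rceil$ steps}
\STATE $\varrho\leftarrow w^\top Aw/w^\top Bw$,\qquad $w\leftarrow w-\Solve(\lambda,(\varrho B-A)w)$
\ENDFOR
\STATE Write $w=(u,v)$ and output $(u/\|u\|_{\Sxx},\ v/\|v\|_{\Syy})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm~\ref{alg:si}]\label{thm:si}
Algorithm~\ref{alg:si} outputs an $\eta$-suboptimal pair. It makes $\tO(1)+O(\log(1/\eta))$ calls to \Solve, all with $\lambda\in[\rho_1+\Delta/8,\,2]$.
\end{theorem}

\paragraph{Remarks}
This reduction is not new. Linear convergence through warm starts appears in~\cite{Garber,Gao}, and the residual form of Phase~II is that of preconditioned inverse iteration~\cite{Ney}. Appendix~\ref{a:si} gives a proof for completeness. Our contribution is the routine \Solve.

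SVRG solves a system in $Q_\lambda$ by drawing about $(\tk/\Delta)^2$ samples and reading all $d$ features of each. We would like to draw features as well. There are two obstacles. Noise added to an iterate is magnified by the conditioning of $B$, and whitening the data explicitly is too expensive. Also, a sparse unbiased estimate of a dense vector has a very large Euclidean error, so the usual variance analysis fails. We handle the first obstacle by adding a few variables, and the second by measuring the noise in two different ways.

\section{Our algorithm}

There are two versions, which differ in how they solve certain systems of order $\tO(K)$. Each has a width $\ell$, a relative gap $g\in[\Delta,1]$ and a setup cost $\cT_0$:
\begin{equation}\label{e:versions}
\begin{array}{llll}
\text{direct:}&\ell=K,&g=\bar\Delta/\rho_1,&\cT_0=K^\omega;\\[2pt]
\text{iterative:}&\ell=K+K^{3/4}\tk^{1/4},\quad&g=\Delta/\rho_1,\quad&\cT_0=0.
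\end{array}
\end{equation}
Fix $\lambda\in[\rho_1+\Delta/8,2]$. Until Section~\ref{s:time} we assume that the spectral parameters are known within a factor of two.

\subsection{Step I: Lifting to a well-conditioned system}

We first put $Q_\lambda$ in a normal form (see Appendix~\ref{a:normal} for the proof). The direct version moves a multiple of $A$ into the positive definite part, which is how $\Delta$ becomes $\bar\Delta$.

\begin{lemma}[Normal form]\label{lem:normal}
After rescaling each view, one can form in time $O(z)$ a matrix $G\in\R^{2N\times d}$ and a diagonal matrix $D$ such that
\[
H=G^\top G+I,\qquad Q=H-G^\top DG,\qquad \bar G=GH^{-1/2},\qquad M=\bar G^\top D\bar G
\]
satisfy $Q_\lambda\preceq\lambda Q\preceq2Q_\lambda$ and
\[
\|H\|\lesssim\tk/\Delta,\quad\|\bar G\|_F^2\le2k,\quad\|D\|\le2/\rho_1,\quad\|M\|\le1-g/56,\quad\|M\|_*\le2K .
\]
At most $2m_0$ eigenvalues of $M$ exceed $1/2$ in absolute value.
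\end{lemma}

Next we express $H^{-1}$ through matrices that have bounded spectral norm, small Frobenius norm and cheaply accessible submatrices (Appendix~\ref{a:lift}). For $d'\ge d$, let $J:\R^d\to\R^{d'}$ pad a vector with zeros.

\begin{lemma}[Lifting]\label{lem:lift}
In time $\tO(z+\ell^2+\cT_0)$ one can construct implicitly a matrix $U\in\R^{2N\times d'}$ and a symmetric matrix $\cY\in\R^{d'\times d'}$, where $d'=d+\tO(K)$. Put $\cK=I+U^\top U+\cY$. With probability at least $0.95$ the following hold.
\begin{enumerate}
\item[(a)] The matrices $U$, $\cY$, $U^\top DU$ and $\cK^{-1}$ have norm $O(1)$. Moreover $\|U\|_F^2=O(k)$ and $\|\cY\|_F^2+\|U^\top DU\|_F^2=\tO(K)$.
\item[(b)] For a known coordinate projector $\Pi$ and some $V\in\R^{d'\times d}$, we have $J^\top V=I$, $UV=G$ and $\Pi\cK^{-1}\Pi=VH^{-1}V^\top$.
\item[(c)] A product with $U$, $U^\top$ or $\cY$ takes time $\tO(z+\ell^2)$. If the vector has $s_1$ nonzeros, any $s_2$ prescribed entries of the product take time $\tO((s_1+\ell)(s_2+\ell))$.
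\end{enumerate}
\end{lemma}

Since $\cK$ is well conditioned, a short iteration inverts it. Let $c_0\le\|\cK\|^{-2}$ be a positive absolute constant, and let $\alpha$ be a sufficiently small constant times $g^2\sqrt{\Delta/\tk}$. Define a symmetric matrix $\cN$ by its action on a vector $y$:
\begin{equation}\label{e:N}
r_0=0,\qquad r_{i+1}=r_i+c_0\cK(\Pi y-\cK r_i),\qquad \cN y=\Pi r_{n_0}+\alpha^2y .
\end{equation}
We have $r_{n_0}=(I-(I-c_0\cK^2)^{n_0})\cK^{-1}\Pi y$. Hence some $n_0=\tO(1)$ gives
\begin{equation}\label{e:Nerr}
0\preceq\cN-VH^{-1}V^\top\preceq2\alpha^2I,\qquad\|\cN\|=O(1).
\end{equation}
For a damping parameter $h\in[g,1]$, chosen later, set
\[
Q^{(h)}=H-(1-h)G^\top DG,\qquad\cA=(1-h)U^\top DU,\qquad\cC=\cN^{1/2}\cA\cN^{1/2}.
\]
Square roots of matrices occur only in the analysis. The next lemma is also proved in Appendix~\ref{a:lift}.

\begin{lemma}[Lifted spectrum]\label{lem:spec}
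We have $\|\cC\|\le1-h$, at most $2m_0$ eigenvalues of $\cC$ exceed $3/4$ in absolute value, and
\[
\tfrac12(Q^{(h)})^{-1}\preceq J^\top\cN^{1/2}(I-\cC)^{-1}\cN^{1/2}J\preceq\tfrac32(Q^{(h)})^{-1}.
\]
\end{lemma}

\subsection{Step II: Drawing both samples and features}

Let $p=\lceil2\ln d'\rceil+1$ and $q(x)=x^{2p}(1+x)/2$. On $[-1,1]$ we have $0\le q(x)\le(1+x)/2$, $q(1)=1$ and $|q'|\le2p+1$. Therefore
\begin{equation}\label{e:q}
(1-x)/2\le1-q(x)\le(2p+1)(1-x).
\end{equation}
Thus $I-q(\cC)$ is a good preconditioner for $I-\cC$, while $q$ nearly annihilates all but $2m_0$ eigenvalues. Define
\[
\cF=q(\cA\cN),\qquad\cM=q(\cC),\qquad\cR=\cC^p\cN^{1/2}=\cN^{1/2}(\cA\cN)^p .
\]
The identity $(\cA\cN)^i=\cA\cN^{1/2}\cC^{i-1}\cN^{1/2}$, valid for $i\ge1$, gives
\begin{equation}\label{e:F}
\sup_i\|(\cA\cN)^i\|\lesssim1,\qquad\|(\cA\cN)^p\|_F^2\lesssim m_0,\qquad\cR\cF=\cM\cR,\qquad\|\cF y\|\lesssim\|\cR y\|.
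\end{equation}

We evaluate $\cF y=(\cA\cN)^{2p}\,\frac12(y+\cA\cN y)$ using~\eqref{e:N}. This is a linear program with $n=\tO(1)$ \emph{gates}. A \emph{row gate} multiplies by $U$. A \emph{column gate} multiplies by $U^\top$, by $(1-h)U^\top D$ or by $\cY$. All other steps are linear combinations and applications of $\Pi$. The result is the output of gate $n$, which is a column gate.

The routine $\Sample(y)$ runs this program on sparse vectors. It uses a probability vector $\pi$ on $[d']$, a probability vector $\pi'$ on $[2N]$, and sample sizes $s=\tO(\ell)$ and $s'=\tO(\ell+k/\rho_1^2)$. Let $\nu(y)=\sum_l\sqrt{\pi_l}\,|y_l|$.
\begin{itemize}
\item A nonzero input is replaced by the mean of $s$ independent copies of $\nu(y)\operatorname{sign}(y_l)e_l/\sqrt{\pi_l}$, where $l$ has probability $\sqrt{\pi_l}|y_l|/\nu(y)$.
\item The output $o$ of a column gate is replaced by the mean of $s$ independent copies of $o_le_l/\pi_l$, where $l\sim\pi$. Only the drawn entries of $o$ are computed. Row gates do the same with $s'$ and $\pi'$.
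\end{itemize}

\begin{lemma}[Guarantee for \Sample]\label{lem:sample}
Let $\cW=\ell^2+k\ell/\rho_1^2$. In time $\tO(z+\ell^2)$, and with probability at least $0.99$, one can find $\pi,\pi'$ with the following property. There is a norm $\|\cdot\|_\star\le\tO(1)\|\cdot\|$ such that for every $y$, the vector $\hat y=\Sample(y)$ satisfies $\E\hat y=\cF y$ and
\begin{align}
\E\|\cR(\hat y-\cF y)\|^2&\le\cV\|y\|_\star^2,\qquad\text{where }\ \cV\cW=\tO(m\ell/\rho_1^2),\label{e:var}\\
\E\|\hat y\|_\star^2&\le\tfrac1{20}\|y\|_\star^2+\tO(1)\|\cR y\|^2.\label{e:drift}
\end{align}
After one scan of the nonzeros of $y$, each call takes time $\tO(\cW)$.
\end{lemma}

The proof is in Appendix~\ref{a:sample}. The noise seen through $\cR$ persists for many iterations, so we reduce it by averaging. The remaining noise matters only because it creates further variance, and~\eqref{e:drift} shows that it contracts without averaging.

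\paragraph{Connection to previous work}
Lemma~\ref{lem:lift} starts from the two-sided sketch used for low-rank approximation in~\cite{CW}. Sketching at two levels to precondition regularized systems is developed in~\cite{DMY}. The compression of the input is Maurey's empirical method, and repeated unbiased compression of iterates is the idea of~\cite{LW,WW}. Sampling rows, columns and entries inside a polynomial iteration is used in~\cite{BT}. What we add is the well-conditioned lifting with submatrix access, and the pair of estimates \eqref{e:var}--\eqref{e:drift}.

\subsection{Step III: Summing the series with momentum}

The next lemma describes how Nesterov's recurrence~\cite{Nes} responds to noise (Appendix~\ref{a:mom}). We use it twice.

\begin{lemma}[Noisy momentum]\label{lem:mom}
Let $\tau,\epsilon\in(0,\frac12]$, and let $\cM$ be any symmetric matrix with $0\preceq\cM\preceq(1-\tau)I$. Put $\beta=\frac{1-\sqrt\tau}{1+\sqrt\tau}$ and $t_*=\lceil c_1\tau^{-1/2}\log\frac1{\tau\epsilon}\rceil$, for a large absolute constant $c_1$. Let $x_{-1}=0$, let $x_0$ be fixed, and let
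\[
x_{t+1}=\cM\big((1+\beta)x_t-\beta x_{t-1}\big)+\xi_{t+1}\qquad(0\le t<t_*).
\]
Set $\Xi=\sum_t\E\|\xi_t\|^2$ if the $\xi_t$ are martingale differences, and $\Xi=t_*\sum_t\E\|\xi_t\|^2$ otherwise. Suppose that $\cE\ge x_0^\top(I-\cM)^{-1}x_0$ and
\[
\Xi\le\epsilon^2\tau^{3/2}\Big(\cE+\sum_t\E\|x_t\|^2\Big)<\infty .
\]
Then $\E\big\|\sum_{t=0}^{t_*}x_t-(I-\cM)^{-1}x_0\big\|_{I-\cM}^2\le50\epsilon^2\cE$.
\end{lemma}

\begin{algorithm}[t]
\caption{A sampled preconditioner for $Q^{(h)}$, applied to a vector $b$.}\label{alg:prec}
\begin{algorithmic}
\STATE Take $\beta,t_*$ from Lemma~\ref{lem:mom} with $\tau=h/2$ and $\epsilon=1/(300p)$. Take $L=\tO(1+\cV h^{-3/2})$.
\STATE $y_{-1}\leftarrow0$,\qquad $y_0\leftarrow\cF Jb$\hfill(computed in full)
\FOR{$t=0,\dots,t_*-1$}
\STATE $\bar y_t\leftarrow(1+\beta)y_t-\beta y_{t-1}$
\STATE $y_{t+1}\leftarrow$ the mean of $L$ independent calls to $\Sample(\bar y_t)$
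\ENDFOR
\STATE Output $\hat w(b)=J^\top\cN\big(Jb+y_0+\cF\sum_{t=0}^{t_*}y_t\big)$.\hfill(computed in full)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with Algorithm~\ref{alg:prec}]\label{thm:prec}
Condition on the events of Lemmas~\ref{lem:lift} and~\ref{lem:sample}. Let $\epsilon'\in(0,\frac12)$ and $w^\circ=(Q^{(h)})^{-1}b$. Started at zero, the iteration $w\leftarrow w+\frac13\hat w(b-Q^{(h)}w)$ achieves $\E\|w-w^\circ\|_{Q^{(h)}}^2\le\epsilon'^2\|w^\circ\|_{Q^{(h)}}^2$ in time
\[
\tO\Big(\Big(z+\frac{\cW}{\sqrt h}+\frac{m\ell}{\rho_1^2h^2}\Big)\log\frac1{\epsilon'}\Big).
\]
For $h=1$ no sampling is needed, and the time is $\tO((z+\ell^2)\log(1/\epsilon'))$.
\end{theorem}

The proof is in Appendix~\ref{a:prec}.

\subsection{Time complexity}\label{s:time}

To implement \Solve, we precondition $Q_\lambda$ by $Q^{(h)}$ and accelerate, in the manner of~\cite{Frostig,Lin}. A candidate solution can be checked through its residual. We can therefore try all guesses for the spectral parameters, and none of them need be supplied. Appendix~\ref{a:main} gives the details and proves the following two statements.

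\begin{theorem}[Total time]\label{thm:main}
Let $(\ell,g,\cT_0)$ be either line of~\eqref{e:versions}. Given $\tilde\Delta$, $w_0$, $\mu$ and a factor-two estimate of $\tk$, Algorithm~\ref{alg:si} can be implemented so that its output is always $\eta$-suboptimal and its expected time is $\tO(\cT\log(2/\eta))$, where
\[
\cT=z+\cT_0+\frac1{\sqrt g}\left(\ell^2+\min\Big\{z,\ \frac{k\ell}{\rho_1^2}+z^{3/4}\Big(\frac{m\ell}{\rho_1^2}\Big)^{1/4}\Big\}\right).
\]
\end{theorem}

\begin{corollary}\label{cor}
The iterative version satisfies all three of
\begin{align}
\cT&\lesssim z+\min\{d,\ 1/\rho_1\}\,(\tk/\Delta)^2,\label{e:c1}\\
\cT&\lesssim d\big(N+\sqrt{\min\{N,d\}\,\tk}\big)\sqrt{\rho_1/\Delta},\label{e:c2}\\
\cT&\lesssim dN+dN^{3/4}\sqrt{\tk/\Delta}.\label{e:c3}
\end{align}
If $\rho_1=\Omega(1)$, the direct version satisfies $\cT=O\big(z+k^\omega+k^2/\sqrt{\bar\Delta}+mk/\bar\Delta^2\big)$.
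\end{corollary}

\paragraph{Remarks}
By \eqref{e:c1}--\eqref{e:c3}, a single algorithm matches or improves every earlier row of Table~\ref{t:final}, up to logarithmic factors. The improvement can be polynomial. Take dense data with $d=N$, $\tk=\sqrt N$, $\Delta=1/\sqrt N$ and $\rho_1=\Omega(1)$. The best earlier row gives $N^{9/4}$, while we get the input size $N^2$.

For unregularized data with $\rho_1=\Omega(1)$, we have $k=d$ and $m\le\min\{d_x,d_y\}$. The direct version then gives $\cT=O(z+d^\omega+d^2/\sqrt{\bar\Delta}+d_xd_y/\bar\Delta^2)$. By comparison, the usual row sample of spectral accuracy $\Delta$ already has about $(d_x+d_y)^2/\Delta^2$ entries when the rows are dense.

\paragraph{Scope}
The results concern the leading pair in exact arithmetic. We have not optimized the logarithmic factors, and we claim neither a matching lower bound nor a practical speedup. On very sparse inputs with $\ell^2\gg z$, sparse implementations of the earlier methods can be faster.

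\appendix

\section{Proof of Theorem~\ref{thm:si}}\label{a:si}

We work with $x=B^{1/2}w$ and $x^*=B^{1/2}w^*$. Put $\delta=\lambda-\rho_1$, so that $\|(\lambda I-C)^{-1}\|=1/\delta$.

\paragraph{Phase I}
With exact solves, $\delta^j\|x_j\|/\|x_0\|$ lies in $[\sqrt\mu,1]$. By~\eqref{e:solve} and induction, inexact solves move $x_j$ by at most
\[
((1+\epsilon_0)^j-1)\,\delta^{-j}\|x_0\|\le\tfrac12\sqrt\mu\,\delta^{-j}\|x_0\|.
\]
The ratio therefore lies in $[\sqrt\mu/2,2]$, and so $\hat\delta\in[\delta/2,\delta]$. Each update multiplies $\delta$ by at most $3/4$ and leaves it at least $\hat\delta/2>\Delta/8$. Initially $\delta\in[1,2)$. The loop thus ends after $O(\log(2/\Delta))$ rounds, with $\Delta/8\le\delta\le\Delta$.

\paragraph{Phase II}
Scale $x$ so that $x=x^*+x_\perp$ with $x_\perp\perp x^*$, and let $t=\|x_\perp\|$. Initially $t\le\mu^{-1/2}$. An exact step produces $(\lambda-\varrho)(\lambda I-C)^{-1}x$. Its coefficient along $x^*$ is $a=(\lambda-\varrho)/\delta\ge1$. Its orthogonal part has norm at most $at\delta/(\delta+\Delta)\le at/2$.

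The Rayleigh quotient minimizes the residual, so $\|(\varrho I-C)x\|\le\|(\rho_1I-C)x\|\le2t$. The error of the solve is then at most $2\epsilon_0t/\delta\le\min\{1,t\}/10$. The new value of $t$ is at most
\[
\frac{at/2+t/10}{a-1/10}\le\frac23t .
\]
At the end, $2t^2\le\eta$.

Each block of $x^*$ has norm $1/\sqrt2$. Hence each block of $x$ makes an acute angle with the corresponding singular vector of $T$, and the sine of this angle is at most $\sqrt2\,t\le\sqrt\eta$. This gives the alignments. The objective is at least $\rho_1(1-\eta)-\rho_2\eta\ge\rho_1(1-2\eta)$. \qed

\section{Proof of Lemma~\ref{lem:normal}}\label{a:normal}

Choose $\gamma_0\in[\sigma\Delta/64,\sigma\Delta/16]$ and let $B'=B+\gamma_0I$. Since $\lambda\gamma_0I\preceq(\Delta/8)B\preceq Q_\lambda$, we have $Q_\lambda\preceq\lambda B'-A\preceq2Q_\lambda$. The added regularization does not increase the effective dimension. By the minimax principle, the new canonical correlations satisfy $\rho_i'\le\rho_i$.

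Rescale the views, absorbing $1/\sqrt N$, so that $B'=B_0+I$ with $B_0=\diag(XX^\top,YY^\top)$. Then $\|B_0\|\le\sigma\tk/\gamma_0\lesssim\tk/\Delta$. The matrices $G_\pm=[X^\top,\pm Y^\top]$ satisfy $G_\pm^\top G_\pm=B_0\pm A$. For $\theta\in[0,1)$ set
\[
G=\begin{bmatrix}\sqrt{(1+\theta)/2}\;G_-\\ \sqrt{(1-\theta)/2}\;G_+\end{bmatrix},\qquad
D=\frac{1-\theta\lambda}{\lambda}\diag\Big(-\frac{I_N}{1+\theta},\ \frac{I_N}{1-\theta}\Big).
\]
Then $H=B'-\theta A$ and $G^\top DG=(1/\lambda-\theta)A$, so $\lambda Q=\lambda B'-A$. Also $G^\top G\preceq2B_0$. This bounds $\|H\|$ and gives $\|\bar G\|_F^2\le\tr\big(2B_0(2B_0+I)^{-1}\big)\le2k$.

Let $\delta=\lambda-\rho_1$. In the iterative version take $\theta=0$. In the direct version let $1-\theta\le1$ be a power of two in $[\theta_0,2\theta_0]$, where $\theta_0=\min\{1,1-\rho_1+2\delta\}$. In both versions $1-\theta\ge1-\rho_1$, and either $\theta=0$ or $1-\theta\ge2\delta$. Since $1-\theta\rho_1=(1-\rho_1)+(1-\theta)\rho_1$, it follows that
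\[
1-\theta\le1-\theta\rho_1\le2(1-\theta),\qquad 0<1-\theta\lambda\le1-\theta\rho_1 .
\]
In particular $\|D\|\le2/\lambda\le2/\rho_1$.

The nonzero eigenvalues of $M$ are $\frac{1-\theta\lambda}{\lambda}\cdot\frac{\pm\rho_i'}{1\mp\theta\rho_i'}$. Their absolute values are at most
\[
\frac{\rho_i(1-\theta\lambda)}{\lambda(1-\theta\rho_i)}\le\frac{\rho_i}{\rho_1}.
\]
This gives the nuclear norm bound and the eigenvalue count. It also gives $1-\|M\|\ge\delta/(\lambda(1-\theta\rho_1))$. In the iterative version the reciprocal of this bound is $1+\rho_1/\delta\le9/g$. In the direct version the reciprocal is at most
\[
\frac{4(\rho_1+\delta)(1-\rho_1+2\delta)}{\delta}
=4\Big(\frac{\rho_1(1-\rho_1)}{\delta}+1+\rho_1+2\delta\Big)\le4\Big(\frac8g+6\Big)\le\frac{56}g .
\]
Here $g\le1$ because $\Delta\le\rho_1(1-\rho_2)$. \qed

\section{Proofs of Lemmas~\ref{lem:lift} and~\ref{lem:spec}}\label{a:lift}

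\subsection{Auxiliary results}

\paragraph{Sparse embeddings}
We use \cite[Theorem~1]{CNW} with the embeddings of~\cite{Cohen}. For every $K'\ge1$ there is a random matrix $S$ with $\tO(K')$ rows and $\tO(1)$ nonzeros per column such that $\E S^\top S=I$. For each fixed matrix $\Theta$, with probability at least $0.999$,
\begin{equation}\label{e:amm}
\|\Theta^\top S^\top S\Theta-\Theta^\top\Theta\|\le\tfrac1{20}\big(\|\Theta\|^2+\|\Theta\|_F^2/K'\big).
\end{equation}

\paragraph{Accelerated coordinate descent}
Let $A_0\succeq I$ have order $f$, and let $x^\circ=A_0^{-1}b$. By \cite[Theorem~4]{LS}, $j$ coordinate steps from zero give
\[
\E\|x_j-x^\circ\|_{A_0}^2\le3\big(1-\tfrac12(f\tr A_0)^{-1/2}\big)^j\|x^\circ\|_{A_0}^2 .
\]
The coordinates and step sizes are chosen independently of $b$. Once they are fixed, $x_j$ is linear in $b$.

\paragraph{Transposition}
A linear straight-line program, run backwards, multiplies by the transposed matrix. Its cost is at most a constant times the original cost plus the lengths of the input and output.

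\subsection{Proof of Lemma~\ref{lem:lift}}

\paragraph{Sketches}
Let $R=\diag(R_x,R_y)\in\R^{d\times f}$. Take $R_x=I$ if $d_x\le2K$, and otherwise let $R_x^\top$ be a sparse embedding with $K'=K$. Choose $R_y$ in the same way. Then $f=\tO(K)$ and $\E RR^\top=I$. Splitting $\Theta$ into two blocks of rows shows that $R^\top$ satisfies~\eqref{e:amm} with $1/10$ in place of $1/20$, with probability $0.998$.

Put $F=GR$. Apply~\eqref{e:amm} to $G^\top(GG^\top+I)^{-1/2}$ and to $H^{-1/2}|M|^{1/2}$. Both have norm at most $1$ and squared Frobenius norm at most $2K$. Together with Markov's inequality for the Frobenius norms, this gives
\begin{gather}
\tfrac12(GG^\top+I)\preceq FF^\top+I\preceq\tfrac32(GG^\top+I),\label{e:R1}\\
\||M|^{1/2}H^{-1/2}R\|\lesssim1,\qquad\||M|^{1/2}H^{-1/2}R\|_F^2\lesssim K,\qquad\|\bar GH^{-1/2}R\|_F^2\lesssim k.\label{e:R2}
\end{gather}

Let $G_1=[G,F]$. Since $G_1G_1^\top-GG^\top$ has rank at most $f$, interlacing shows that $G_1(G_1^\top G_1+I)^{-1/2}$ has squared Frobenius norm at most $2k+f$. Draw an independent embedding $S$ with $K'=2k+f$. Applying~\eqref{e:amm} to this matrix gives, for all $(w,a)\ne0$,
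\begin{equation}\label{e:S}
\frac12\le\frac{\|S(Gw+Fa)\|^2+\|w\|^2+\|a\|^2}{\|Gw+Fa\|^2+\|w\|^2+\|a\|^2}\le\frac32 .
\end{equation}
With suitable constants, \eqref{e:R1}--\eqref{e:S} hold together with probability at least $0.98$. We compute $F$, $SG$ and $W=SF$ in time $\tO(z+K^2)$. Their squared norms are $O(\|H\|)$.

\paragraph{Bounded factors}
Let $j_*=\tO(1)$ be a nonnegative integer with $4^{j_*}\ge\|W\|_F^2$, and define
\[
P=(W^\top W+I)^{-1}W^\top SG,\qquad E=G-FP,\qquad\Lambda=\sum_{j=0}^{j_*}2^j(W^\top W+4^jI)^{-1}.
\]
The vector $Pw$ minimizes $\|S(Gw-Fa)\|^2+\|a\|^2$ over $a$. The minimum of the unsketched objective is $w^\top G^\top(FF^\top+I)^{-1}Gw$, which is at most $2\|w\|^2$ by~\eqref{e:R1}. So~\eqref{e:S} gives $\|Ew\|^2+\|Pw\|^2+\|w\|^2\le9\|w\|^2$.

For $0\le x\le4^{j_*}$ we have $\sum_j2^j/(x+4^j)\asymp(1+x)^{-1/2}$, by splitting the sum at $4^j=x$ into two geometric series. Moreover $W^\top W+I\asymp F^\top F+I$ by~\eqref{e:S}. Hence
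\begin{equation}\label{e:bounded}
\|E\|+\|P\|\lesssim1,\qquad\Lambda^\top(F^\top F+I)\Lambda\asymp I .
\end{equation}
The algebra below holds for any $P$ and any square $\Lambda$ that satisfy~\eqref{e:bounded} with $E=G-FP$.

\paragraph{The small inverses}
The direct version forms the inverses of $W^\top W+4^jI$ in time $\tO(K^\omega)$, and applies them in time $\tO(K^2)$.

In the iterative version $\theta=0$, so $G^\top G=B_0$. Let $\sigma_x,\sigma_y\ge1$ be the smallest eigenvalues of the two blocks of $B_0+I$. Let $\Sigma=\diag(\sigma_xI,\sigma_yI)$, partitioned like the columns of $R$. If $R_x$ is not the identity, then $d_x>2k$ and $d_x(1-1/\sigma_x)\le k$, so $\sigma_x<2$. The same holds for the second view. Therefore $F^\top F+I\succeq\Sigma/2$ and $W^\top W+I\succeq\Sigma/4$. Also
\[
\E\tr(\Sigma^{-1}W^\top W)=\tr(XX^\top)/\sigma_x+\tr(YY^\top)/\sigma_y\le2\tk ,
\]
so this trace is $O(\tk)$ with probability $0.99$.

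Scale $W^\top W+4^jI$ on both sides by $(\Sigma/4+(4^j-1)I)^{-1/2}$. The result is at least $I$ and has trace $O(f+\tk)$. A coordinate step costs $\tO(K)$ if we maintain the images of the iterates under $W$. Thus coordinate descent reaches any inverse polynomial accuracy in time $\tO(K\sqrt{K(K+\tk)})=\tO(\ell^2)$.

We draw its coordinates once and reuse them. This defines a fixed linear operator, whose transpose has the same cost. Summing the mean squared errors over a basis of right-hand sides bounds its expected squared Frobenius error. So with probability $0.99$, all $j_*+1$ operators are within any prescribed inverse polynomial of the true inverses in norm. We \emph{define} $P$ and $\Lambda$ with these operators, and put $E=G-FP$. Since $F$, $W$ and $SG$ have polynomially bounded norms, \eqref{e:bounded} still holds.

\paragraph{The lifted system}
For $\zeta=(w,a)\in\R^{d+f}$ define
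\[
U\zeta=Ew+F\Lambda a,\qquad Z\zeta=Pw-\Lambda a,\qquad\cH=U^\top U+\diag(I_d,0)+Z^\top Z,\qquad
\cK=\begin{bmatrix}\cH&Z^\top\\Z&0\end{bmatrix}.
\]
By~\eqref{e:bounded}, $U$ and $Z$ are bounded, and
\[
\|a\|\lesssim\|F\Lambda a\|+\|\Lambda a\|\lesssim\|U\zeta\|+\|Z\zeta\|+\|w\|.
\]
Thus $\cH\asymp I$.

We claim that also $ZZ^\top\asymp I$. Given $b\in\R^f$, put $b'=(F^\top F+I)^{-1}b$ and $r=Fb'$. Then $b=F^\top r+b'$ and
\[
\|r\|^2+\|b'\|^2=b^\top(F^\top F+I)^{-1}b\lesssim\|\Lambda^\top b\|^2 .
\]
By~\eqref{e:R1}, $\|F^\top r\|\lesssim\|G^\top r\|+\|r\|$. Finally $G^\top r=E^\top r+P^\top(b-b')$. Together these give $\|b\|\lesssim\|P^\top b\|+\|\Lambda^\top b\|$, which proves the claim.

It follows that $Z\cH^{-1}Z^\top\asymp I$, and the block inverse formula gives $\|\cK^{-1}\|\lesssim1$. Set $d'=d+2f$ and pad $U$ with $f$ zero columns. Then
\[
\cY=\cK-I-U^\top U=\begin{bmatrix}Z^\top Z-\diag(0,I_f)&Z^\top\\Z&-I_f\end{bmatrix}
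\]
has bounded norm and rank $O(f)$. Hence $\|\cY\|_F^2=\tO(K)$.

\paragraph{Part (b)}
The kernel of $Z$ is the range of $V:w\mapsto(w,\Lambda^{-1}Pw)$. We have $UV=G$ and $V^\top\cH V=H$. If $\cH\zeta+Z^\top b=y$ and $Z\zeta=0$, then $\zeta=Vw$ with $Hw=V^\top y$. So the leading block of $\cK^{-1}$, of order $d+f$, is $VH^{-1}V^\top$. Pad $V$ with zero rows, and let $\Pi$ project onto the first $d+f$ coordinates.

\paragraph{The rest of part (a)}
Ignoring the padding, we have $U=G\Upsilon$ with $\Upsilon=[I_d,0]-RZ$. Put $\Psi=H^{1/2}\Upsilon$. Then
\[
\Psi=H^{-1/2}(G^\top G+I)\Upsilon=\big(\bar G^\top U+H^{-1/2}[I_d,0]\big)-H^{-1/2}RZ ,
\]
and the term in parentheses is bounded. By~\eqref{e:R2} and Lemma~\ref{lem:normal},
\[
\|\bar G\Psi\|_F^2\lesssim k,\qquad\||M|^{1/2}\Psi\|\lesssim1,\qquad\||M|^{1/2}\Psi\|_F^2\lesssim K .
\]
Since $U=\bar G\Psi$ and $U^\top DU=\Psi^\top M\Psi$, part (a) follows.

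\paragraph{Part (c)}
Each product uses $G$ or $G^\top$ at most once. It uses $F$, $SG$, $W$, the small inverses and their transposes $\tO(1)$ times. We store the sparse matrices in sorted order, so an entry can be looked up in time $\tO(1)$. The required submatrix of $G$ has $s_1s_2$ entries. The required rows of $F$ and columns of $SG$ have $\tO((s_1+s_2)K)$ entries. Everything else costs $\tO(\ell^2)$. For a full product, use that $G$, $F$ and $SG$ have $\tO(z)$ nonzeros. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

Let $\bar V=VH^{-1/2}$ and $\cN_0=\bar V\bar V^\top$. The matrix $\Omega=\bar V(\bar V^\top\bar V)^{-1/2}$ has orthonormal columns, and $\cN_0^{1/2}=\Omega\bar V^\top=\bar V\Omega^\top$. Lemma~\ref{lem:lift}(b) gives
\[
\cN_0^{1/2}U^\top DU\cN_0^{1/2}=\Omega M\Omega^\top,\qquad\cN_0^{1/2}JH^{1/2}=\Omega .
\]
By~\eqref{e:Nerr} and operator monotonicity of the square root, $\|\cN^{1/2}-\cN_0^{1/2}\|\le\sqrt2\alpha$. Replacing $\cN_0$ by $\cN$ therefore changes these two matrices by $O(\alpha)$ and $O(\alpha\|H\|^{1/2})$ respectively. The first two claims follow from Weyl's inequality and Lemma~\ref{lem:normal}.

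Both $I-\cC$ and $I-(1-h)\Omega M\Omega^\top$ have inverses of norm at most $1/g$. By the resolvent identity, $H^{1/2}J^\top\cN^{1/2}(I-\cC)^{-1}\cN^{1/2}JH^{1/2}$ is within $O(\alpha\|H\|^{1/2}/g^2)\le1/4$ of
\[
\Omega^\top\big(I-(1-h)\Omega M\Omega^\top\big)^{-1}\Omega=(I-(1-h)M)^{-1}=H^{1/2}(Q^{(h)})^{-1}H^{1/2}.
\]
This last matrix is at least $I/2$, which proves the third claim. \qed

\section{Proof of Lemma~\ref{lem:sample}}\label{a:sample}

\paragraph{Transfer matrices}
Treat the input as a column gate with index $0$. For $i<j$, let $\Phi_{ji}$ be the linear map from a perturbation of the output of gate $i$ to the resulting change in the output of gate $j$. Put $\Phi_{nn}=I$, and note that $\Phi_{n0}=\cF$.

The corresponding map between any two intermediate vectors \emph{in $\R^{d'}$} has norm $\tO(1)$. To see this, consider first a single evaluation of~\eqref{e:N}. There the map is a sum of $O(n_0)$ terms, each a product of $O(1)$ bounded matrices and a power of the contraction $I-c_0\cK^2$. Across evaluations, it is a sum of at most two products, each made of $O(1)$ such maps, $O(1)$ factors $\cA$, and one power of $\cA\cN$. These powers are bounded by~\eqref{e:F}.

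Consequently, if $i$ is a column gate, then $\Phi_{ji}$ is one of $U$, $U^\top U$, $\cA$, $\cY$, multiplied on the right by a matrix of norm $\tO(1)$. The output of a row gate is read only by the column gate that follows it. So if $i$ is a row gate, then $\Phi_{ji}$ is $U^\top$ or $U^\top D$, multiplied on the left by a matrix of norm $\tO(1)$.

Let $\Phi_i$ be the vertical stack of the matrices $\Phi_{ji}$ with $j>i$. In particular $\|\Phi_0\|=\tO(1)$. Define
\[
\Theta_i=\begin{bmatrix}\Phi_i\\\Phi_0\Phi_{ni}\end{bmatrix},\qquad\Gamma_i=(\cA\cN)^p\Phi_{ni}.
\]
Lemma~\ref{lem:lift}(a), \eqref{e:F} and $\|D\|\le2/\rho_1$ give
\begin{equation}\label{e:frob}
\begin{array}{lll}
\text{column gates:}&\|\Theta_i\|_F^2=\tO(K),&\|\Gamma_i\|_F^2=\tO(m_0);\\[2pt]
\text{row gates:}&\|\Theta_i\|_F^2=\tO(k/\rho_1^2),\quad&\|\Gamma_i\|_F^2=\tO(m/\rho_1^2).
\end{array}
\end{equation}
For the last bound, the Frobenius norm may be placed either on $(\cA\cN)^p$ or on $U^\top$.

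\paragraph{The distributions}
Multiply each $\Theta_i$ and $\Gamma_i$ on the left by a Gaussian matrix with $\tO(1)$ rows. By transposition this takes time $\tO(z+\ell^2)$. The chi-square tail bound and a union bound show that, with probability $0.99$, this estimates all their squared column norms within a factor of two.

Normalize the estimates for each nonzero matrix to a probability vector. Let $\pi$ be the average of these vectors over the column gates, together with the uniform distribution. Define $\pi'$ in the same way from the row gates. For a column gate $i$ and $\Theta\in\{\Theta_i,\Gamma_i\}$,
\begin{equation}\label{e:dom}
\max_l\|\Theta e_l\|^2/\pi_l\le\tO(1)\,\|\Theta\|_F^2 ,
\end{equation}
and the same holds for row gates with $\pi'$. Set
\[
\|y\|_\star^2=\nu(y)^2+\|\Phi_0y\|^2 .
\]
This is a norm. Since $\nu(y)\le\|y\|$, it is at most $\tO(1)\|y\|$.

\paragraph{Second moments}
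Let $o_0=y$. For $j\ge1$, let $o_j$ be the exact output of gate $j$ on its actual, random argument. Let $\hat o_j=o_j+\varepsilon_j$ be its sparse replacement. The $\varepsilon_j$ are martingale differences, and linearity gives
\[
o_j=\Phi_{j0}y+\sum_{i<j}\Phi_{ji}\varepsilon_i,\qquad\hat y=\hat o_n=\cF y+\sum_{i\le n}\Phi_{ni}\varepsilon_i .
\]
In particular $\E\hat y=\cF y$.

Put $\chi_0=\nu(y)^2$, $\chi_j=\E\|o_j\|^2$ for $j\ge1$, and $\chi=\sum_j\chi_j$. The second moment of a single draw shows that, for any fixed $\Theta$ and any column gate $i$ (including $i=0$),
\[
\E\|\Theta\varepsilon_i\|^2\le\frac{\chi_i}s\max_l\frac{\|\Theta e_l\|^2}{\pi_l}.
\]
For row gates the same holds with $s'$ and $\pi'$. Take $s$ and $s'$ to be large polylogarithmic multiples of $\ell$ and $\ell+k/\rho_1^2$. Then~\eqref{e:frob} and~\eqref{e:dom} give $\E\|\Theta_i\varepsilon_i\|^2\le\chi_i/40$ for every $i$. By orthogonality of martingale differences,
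\[
\chi=\|y\|_\star^2+\sum_i\E\|\Phi_i\varepsilon_i\|^2\le\|y\|_\star^2+\chi/40 .
\]
All variables take finitely many values, so $\chi$ is finite, and hence $\chi\le2\|y\|_\star^2$.

\paragraph{The two estimates}
By convexity, $\E\nu(\hat o_n)^2\le\chi_n$. Therefore
\[
\E\|\hat y\|_\star^2\le\E\|o_n\|^2+\E\|\Phi_0\hat y\|^2
\le(1+\|\Phi_0\|^2)\|\cF y\|^2+\sum_i\E\|\Theta_i\varepsilon_i\|^2 .
\]
The last sum is at most $\|y\|_\star^2/20$, and $\|\cF y\|\lesssim\|\cR y\|$. This proves~\eqref{e:drift}.

Next, $\cR\Phi_{ni}=\cN^{1/2}\Gamma_i$. Hence $\E\|\cR(\hat y-\cF y)\|^2\lesssim\sum_i\E\|\Gamma_i\varepsilon_i\|^2$, and the inequality in~\eqref{e:var} holds with
\[
\cV=\tO\Big(\frac{m_0}\ell+\frac{m/\rho_1^2}{\ell+k/\rho_1^2}\Big),\qquad
\cV\cW=\tO\Big(m_0\ell+\frac{m_0k}{\rho_1^2}+\frac{m\ell}{\rho_1^2}\Big).
\]
By~\eqref{e:params}, $m_0\le m/\rho_1$ and $m_0k\le2mK\le2m\ell$. So $\cV\cW=\tO(m\ell/\rho_1^2)$.

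\paragraph{Time}
One scan of $y$ builds the prefix sums for the input draws. Every later vector in $\R^{d'}$ has at most $(n+1)s=\tO(\ell)$ nonzeros, and every vector in $\R^{2N}$ has at most $s'$. No gate maps $\R^{2N}$ to itself. By Lemma~\ref{lem:lift}(c), each gate costs $\tO(\ell(\ell+s'))=\tO(\cW)$. \qed

\section{Proof of Lemma~\ref{lem:mom}}\label{a:mom}

For a scalar $x\in[0,1-\tau]$, define
\[
a_{-1}=0,\qquad a_0=1,\qquad a_{t+1}=x\big((1+\beta)a_t-\beta a_{t-1}\big),\qquad\bar a_t=\sum_{j=0}^ta_j .
\]
We have $4\beta/(1+\beta)^2=1-\tau$. So the characteristic roots are $re^{\pm i\vartheta}$, where $r=\sqrt{x\beta}\le1-\sqrt\tau$ and $\cos\vartheta=r(1+\beta)/(2\beta)\ge r$. Thus $a_t=r^t\sin((t+1)\vartheta)/\sin\vartheta$, read as a limit if $\vartheta=0$.

Let $S_0=\sum_ta_t^2$ and $S_1=\sum_ta_ta_{t+1}$. The recurrence gives
\[
(1+x\beta)S_1=x(1+\beta)S_0,\qquad S_0=1+x^2\big((1+\beta)^2+\beta^2\big)S_0-2x^2\beta(1+\beta)S_1 .
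\]
Solving these equations and using $1-\beta\ge\sqrt\tau$, we get
\begin{equation}\label{e:l2}
\sum_ta_t^2=\frac{1+x\beta}{(1-x\beta)(1-x)(1+x+2x\beta)}\le\frac1{\sqrt\tau\,(1-x)}.
\end{equation}
Summing the recurrence gives
\[
1-(1-x)\bar a_t=a_{t+1}-r^2a_t=r^{t+1}\Big(\cos((t+1)\vartheta)+(\cos\vartheta-r)\frac{\sin((t+1)\vartheta)}{\sin\vartheta}\Big).
\]
Its absolute value is at most $r^{t+1}(1+(t+1)(1-r))$. This is at most $1$, and also at most $(t+2)(1-\sqrt\tau)^{t+1}$. Hence
\begin{equation}\label{e:l1}
(1-x)\bar a_t^2\le4/\tau\quad\text{for all }t,\qquad|1-(1-x)\bar a_{t_*}|\le\epsilon .
\end{equation}

Viewing $a_t$ as a polynomial, we have $x_t=a_t(\cM)x_0+\sum_{j=1}^ta_{t-j}(\cM)\xi_j$. We bound sums of noise terms by orthogonality in the martingale case, and by Cauchy--Schwarz otherwise. Write $S_2=\sum_t\E\|x_t\|^2$. By~\eqref{e:l2} and the hypothesis,
\[
S_2\le2\tau^{-1/2}\cE+2\tau^{-3/2}\Xi\le2\tau^{-1/2}\cE+\tfrac12(\cE+S_2).
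\]
So $S_2\le5\tau^{-1/2}\cE$, and then $\Xi\le6\epsilon^2\tau\cE$. Finally, $\sum_tx_t=\bar a_{t_*}(\cM)x_0+\sum_j\bar a_{t_*-j}(\cM)\xi_j$. By~\eqref{e:l1}, the mean squared error in the $(I-\cM)$-norm is at most $2\epsilon^2\cE+8\Xi/\tau\le50\epsilon^2\cE$. \qed

\section{Proof of Theorem~\ref{thm:prec}}\label{a:prec}

By Lemma~\ref{lem:spec} and~\eqref{e:q}, $0\preceq\cM\preceq(1-h/2)I$. Consider one call to Algorithm~\ref{alg:prec}, and put
\[
c=\cN^{1/2}Jb,\qquad\cE=c^\top(I-\cM)^{-1}c\ge\|c\|^2,\qquad x_t=\cR y_t .
\]
Since $\cR\cF=\cM\cR$, the $x_t$ follow the recurrence of Lemma~\ref{lem:mom}. The noise $\xi_{t+1}=\cR(y_{t+1}-\cF\bar y_t)$ is a martingale difference. Also $x_0=\cC^p\cM c$, so $x_0^\top(I-\cM)^{-1}x_0\le\cE$.

\paragraph{The noise condition}
By~\eqref{e:F}, $\|y_0\|\lesssim\|\cR Jb\|\le\|c\|$, so $\|y_0\|_\star^2\le\tO(1)\cE$. In any norm, $\sum_t\|\bar y_t\|^2\le9\sum_t\|y_t\|^2$. Summing~\eqref{e:drift} and using convexity of $\|\cdot\|_\star^2$ gives
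\[
\sum_t\E\|y_t\|_\star^2\le\tfrac9{20}\sum_t\E\|y_t\|_\star^2+\tO(1)\Big(\cE+\sum_t\E\|x_t\|^2\Big).
\]
We absorb the first term on the right. Then~\eqref{e:var} and the independence of the $L$ calls give
\[
\Xi\le\frac{9\cV}L\sum_t\E\|y_t\|_\star^2\le\tO(1)\,\frac{\cV}L\Big(\cE+\sum_t\E\|x_t\|^2\Big).
\]
So a suitable $L=\tO(1+\cV h^{-3/2})$ meets the hypothesis of Lemma~\ref{lem:mom}.

\paragraph{The output}
We have $\hat w(b)=J^\top\cN^{1/2}\hat x$, where
\[
\hat x=c+\cM c+\tfrac12\cC^p(I+\cC)\sum_tx_t .
\]
If $\sum_tx_t$ is replaced by $(I-\cM)^{-1}x_0$, the right side becomes $(I-\cM)^{-1}c$. The factor $\frac12\cC^p(I+\cC)$ is a contraction that commutes with $\cM$. Hence $\E\|\hat x-(I-\cM)^{-1}c\|_{I-\cM}^2\le50\epsilon^2\cE$.

Define $\hat Q^{-1}=J^\top\cN^{1/2}(I-\cM)^{-1}\cN^{1/2}J$. The matrix $\hat Q^{1/2}J^\top\cN^{1/2}(I-\cM)^{-1/2}$ has orthonormal rows, so
\[
\E\|\hat w(b)-\hat Q^{-1}b\|_{\hat Q}^2\le50\epsilon^2\|\hat Q^{-1}b\|_{\hat Q}^2 .
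\]
By~\eqref{e:q} and Lemma~\ref{lem:spec}, the eigenvalues of $\hat Q^{-1}Q^{(h)}$ lie in $[1/(4p+2),3]$. Each step of the iteration therefore multiplies the root mean squared error in the $\hat Q$-norm by at most
\[
1-\frac1{12p+6}+\sqrt{50}\,\epsilon\le1-\frac1{36p}.
\]
Thus $O(p\log(p/\epsilon'))$ steps suffice.

\paragraph{Time}
One step makes $\tO(1)$ full products and $Lt_*=\tO(h^{-1/2}+\cV h^{-2})$ calls to \Sample. Scanning $\bar y_t$ costs $\tO(L\ell)$, plus $O(d')$ in the first two iterations. The time bound follows from~\eqref{e:var}. If $h=1$, then $\cF=0$ and $\hat w(b)=J^\top\cN Jb$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{a:main}

By Theorem~\ref{thm:si}, it suffices to achieve~\eqref{e:solve} with certainty in expected time $\tO(\cT)$.

\paragraph{Acceleration}
Assume for now that the parameters are known. Run the constructions of Lemmas~\ref{lem:normal}, \ref{lem:lift} and~\ref{lem:sample} once, and condition on their success. Every eigenvalue $x$ of $M$ satisfies
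\[
(1-x)/2\le1-(1-h)x\le(57h/g)(1-x).
\]
So $Q'=2\lambda Q^{(h)}$ satisfies $\tau Q'\preceq Q_\lambda\preceq Q'$ with $\tau=g/(228h)$. In the inner product given by $Q'$, the operator $\cM'=I-Q'^{-1}Q_\lambda$ is self-adjoint with spectrum in $[0,1-\tau]$. The norm it induces through $I-\cM'$ is $\|\cdot\|_{Q_\lambda}$.

Run the recurrence of Lemma~\ref{lem:mom} for $\cM'$, starting from $x_0\approx Q'^{-1}b$. Perform every solve in $Q'$ by Theorem~\ref{thm:prec}, with $\epsilon'^2=\epsilon^2\tau^{3/2}/(9t_*)$. Since $Q'^{-1}Q_\lambda$ is a contraction in the $Q'$-norm,
\[
\E\|\xi_{t+1}\|_{Q'}^2\le\epsilon'^2\,\E\|(1+\beta)x_t-\beta x_{t-1}\|_{Q'}^2 .
\]
Conditionally on $x_0$, the non-martingale case of the lemma therefore applies. Its target is $Q_\lambda^{-1}Q'x_0$, and we take $\cE=\|Q'x_0\|_{Q_\lambda^{-1}}^2$. Moreover $\E\|Q'x_0-b\|_{Q_\lambda^{-1}}^2\le(\epsilon'^2/\tau)\|b\|_{Q_\lambda^{-1}}^2$. Hence $w=\sum_tx_t$ satisfies
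\[
\E\|w-Q_\lambda^{-1}b\|_{Q_\lambda}^2\lesssim\epsilon^2\|Q_\lambda^{-1}b\|_{Q_\lambda}^2 .
\]
This estimate is invariant under rescaling the views. In the original coordinates, $Q_\lambda$ has condition number at most $24\tk/\Delta$. Let $\epsilon^2$ be a small constant times $\Delta/\tk$. By Markov's inequality,
\begin{equation}\label{e:test}
\|b-Q_\lambda w\|\le\|b\|/2
\end{equation}
holds with probability at least $0.9$, counting the failures of the constructions.

\paragraph{Choice of $h$}
If the minimum in the definition of $\cT$ equals $z$, take $h=1$. The time is then $\tO(\cT_0+(z+\ell^2)/\sqrt g)=\tO(\cT)$. Otherwise $m\ell/\rho_1^2\le k\ell/\rho_1^2<z$, and we take $h=\max\{g,\sqrt{m\ell/(\rho_1^2z)}\}\le1$. The time is
\[
\tO\Big(\cT_0+\sqrt{\frac hg}\Big(z+\frac\cW{\sqrt h}\Big)\Big)
=\tO\Big(\cT_0+z+\frac{\cW+z^{3/4}(m\ell/\rho_1^2)^{1/4}}{\sqrt g}\Big)=\tO(\cT).
\]

\paragraph{Unknown parameters}
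The procedure needs upper bounds on $k,K,m_0,1/\rho_1,1/g$ and lower bounds on $\sigma_x,\sigma_y$, each within a factor of two. Using such bounds in place of the exact values changes only constants. It also needs the power of two $1-\theta$. Each of these quantities lies in a known range whose endpoints have ratio polynomial in $d,\tk,1/\Delta$. So there are $\tO(1)$ combinations of powers of two to try.

In round $i=1,2,\dots$, run every combination for $2^i$ operations with fresh randomness, abandoning any run that attempts an undefined operation. Stop at the first vector that passes~\eqref{e:test}; the test costs $O(z)$. Once $2^i$ exceeds the running time above, each round succeeds with probability at least $0.9$. The expected time is therefore $\tO(\cT)$.

Repeat this on the residual $O(\log(\tk/(\Delta\epsilon_0)))$ times and add the results. Both $B$ and $Q_\lambda$ have condition number $O(\tk/\Delta)$, so the sum satisfies~\eqref{e:solve}. This proves Theorem~\ref{thm:main}. \qed

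\begin{proof}[Proof of Corollary~\ref{cor}]
The inequality $z^{3/4}a^{1/4}\le z+a$ gives
\begin{equation}\label{e:amgm}
\cT\lesssim z+\cT_0+\frac{\ell^2+k\ell/\rho_1^2}{\sqrt g}+\frac{m\ell}{(\rho_1g)^2}.
\end{equation}
If $\rho_1=\Omega(1)$, then $K=O(k)$, and the claim for the direct version follows.

In the iterative version $\rho_1g=\Delta$. By~\eqref{e:params}, $m\le k\le2\tk$ and $\ell\lesssim\tk\min\{d,1/\rho_1\}$. In particular $\ell^2/\sqrt g\lesssim\tk^2/\Delta^2$, and~\eqref{e:amgm} gives~\eqref{e:c1}.

For~\eqref{e:c2}, use $\cT\lesssim(z+\ell^2)/\sqrt g$, together with $z\lesssim dN$, $\ell^2\lesssim K^2+K^{3/2}\sqrt{\tk}$ and $K\lesssim\min\{N,d\}$.

For~\eqref{e:c3}, the minimum in $\cT$ is at most $2z^{3/4}(k\ell/\rho_1^2)^{1/4}$, and $k\ell\lesssim d\tk^2$. Its contribution to $\cT$ is thus $O(dN^{3/4}\sqrt{\tk/\Delta})$. Finally, $K\lesssim\tk/\rho_1$ gives $\ell^2/\sqrt g\lesssim K^{3/2}\sqrt{\tk/\Delta}\lesssim d\sqrt{N\tk/\Delta}$.
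\end{proof}

\section{Other related work}

Avron et al.~\cite{ABTZ} reduce the number of samples in CCA by sketching, and~\cite{ACW} makes the sketch size depend on the effective dimension. A quantum-inspired sampling algorithm for CCA is proposed in~\cite{KM}. These methods solve an approximation of the problem, so they do not have logarithmic dependence on the accuracy. Randomized preconditioning of the covariances is studied in~\cite{SA}, and momentum for CCA in~\cite{MJ}.

Faster regression solvers such as~\cite{Aga,DMY} can be inserted into~\cite{AL}. They lower the cost of conditioning, but the resulting bound still has $\sqrt{\rho_1/\Delta}$ passes over the data. Block iterations~\cite{Ge} can trade the gap for block size, at the price of multiplying the entire input by a block of vectors. In our bound~\eqref{e:amgm}, $m$ does not multiply $z$.

Gupta and Sidford~\cite{GS} subsample coordinates inside SVRG for eigenvector computation, with a gain that depends on the numerical sparsity of the samples. We make no such assumption. Measuring large canonical correlations by their distance from one is classical in the computation of principal angles~\cite{BG}, and Lemma~\ref{lem:normal} uses that viewpoint to reduce the running time.

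\end{document}
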